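# Detecting Redundant Random Effects by Preconditioned Polynomial Estimation: The Minimax Sample Size for Weak Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A random effect is redundant if it vanishes or is a linear function of the other random effects. We determine how many clusters are needed to recognize such effects in a linear mixed-effects model with an unstructured covariance matrix. The random effects are normal, and each cluster has $m\ge2$ observations with independent, identically distributed sub-Gaussian covariates, which may be arbitrarily collinear. A selector must keep every effect whose conditional variance is at least $d$ and exclude every effect that is redundant with margin $\phi$.

Let $r$ bound the rank of the random-effects design, let $\tau$ bound the second moment of the response, and put $R=\tau/(md\phi^2)$. Suppose that $r$ is large, that the number of candidates is polynomial in $r$, and that the effects are weak: $\phi^2\le1/2$, $d\le\tau/8$, and $R$ exceeds a fixed power of $r+\log m$. We prove that the minimax number of clusters is then $rR^2/\log^4r$, up to constant factors. A polynomial-time procedure attains this order. At this sample size no estimator, REML included, recovers the covariance matrix uniformly to within $d\phi^2/2$ in spectral norm.

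**Keywords:** Conditional variance; Minimax lower bound; Mixed-effects models; Singular covariance matrix

## 1. INTRODUCTION

In a linear mixed-effects model with many random slopes, the fitted covariance matrix $D$ of the random effects is often singular. This is commonly read as a sign of overspecification (Bates et al. 2015). It can happen because a variance is zero, or because one effect is determined by the others, as with a correlation of $\pm1$. In both cases the variance of some effect given the remaining ones is zero. Conditional variances are also the parameters of the modified Cholesky decomposition (Daniels and Zhao 2003), and in quantitative genetics they measure whether a trait can evolve separately from other traits (Hansen and Houle 2008).

Lin, Pang, and Jiang (2013) motivated random effects selection by the singularity of overspecified models, and by the danger that one effect may stand in for another. They penalized the diagonal of $D$ in the restricted likelihood (REML), left the covariances free, and gave oracle properties for a fixed number of candidates. Their work leads to the question studied here. When all the covariances are free, how much data does it take to decide whether an effect is needed?

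Most of the selection literature concerns zero variances. Penalized likelihood methods include those of Bondell, Krishna, and Ghosh (2010), Ibrahim et al. (2011), and Fan and Li (2012). Thompson, Wand, and Wang (2025) bounded the Kullback–Leibler risk of subset selection for diagonal $D$. Chen, Wang, and Yu (2026) proved finite-sample selection consistency for a moment method under irrepresentability and minimum eigenvalue conditions. Ramesh, Murthy, and Tyagi (2021) found the optimal sample size for independent effects and independent covariates. In the notation of the abstract, it is $R^2$ times a logarithm. These results do not determine the cost of free covariances.

On the other hand, some functionals of a large matrix can be estimated when the matrix cannot. Kong and Valiant (2017, 2018) used unbiased estimators of matrix polynomials to estimate spectra and residual variances, to fixed accuracy, from fewer observations than dimensions. Verzelen and Gassiat (2018) showed that the explained variance of a regression with unknown covariance cannot be estimated consistently once the dimension exceeds $n^{1+\epsilon}$. Thépaut and Verzelen (2024) found the rates for noneven Schatten norms up to logarithmic factors. Our procedure builds on the idea of Kong and Valiant, and uses Chebyshev polynomials much as Wu and Yang (2019) did for support size estimation.

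For independent sub-Gaussian rows, polynomially many candidates and weak effects, we show that the minimax number of clusters is of order

$$\frac{r}{\log^4 r}\Big(\frac{\tau}{md\phi^2}\Big)^2 .$$

The upper bound needs no condition on the eigenvalues of the design or the condition number of $D$. The lower bound holds even for a single effect and orthonormal covariates. With collinear covariates it also holds for the classical hypothesis $D_{jj}=0$. To our knowledge, neither bound was known.

The main new argument is the lower bound. We remove one link at logarithmic depth from the tridiagonal form of a Gaussian random matrix. This changes the conditional variance of the first coordinate, while the information about the change contracts at every link on the way up.

Section 2 defines the problem and Section 3 describes the procedure. Section 4 states the theorems, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Appendix.

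## 2. ESSENTIAL AND REDUNDANT RANDOM EFFECTS

### 2.1 The Model

We observe

$$y_{it}=x_{it}^T\beta+z_{it}^Tb_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,m, \tag{1}$$

with $m\ge2$ and $z_{it}\in\mathbb R^q$. Write $\zeta_{it}=x_{it}^T\beta+\varepsilon_{it}$ and $\Sigma=E\,z_{it}z_{it}^T$. The Euclidean, spectral, Frobenius and sub-Gaussian norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_2}$, and $e_j$ is a coordinate vector. Fix $K\ge2$.

**Assumption 1.** The $b_i$ are independent $N(0,D)$ vectors. The triples $(x_{it},z_{it},\varepsilon_{it})$ are independent and identically distributed, and independent of the $b_i$.

**Assumption 2.** $\|v^Tz_{it}\|_{\psi_2}\le K(v^T\Sigma v)^{1/2}$ for all $v$, and $\|\zeta_{it}\|_{\psi_2}\le K(E\zeta_{it}^2)^{1/2}$.

**Assumption 3.** $\Sigma$ has unit diagonal and rank at most $r$, where $r\le q$, and $Ey_{it}^2=E\zeta_{it}^2+\operatorname{tr}(\Sigma D)\le\tau$.

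Both $\Sigma$ and $D$ are unknown and may be singular. The fixed effects may have any dimension and need not be sparse.

### 2.2 The Selection Problem

Define the conditional variance and the *margin* of effect $j$ by

$$\delta_j=\min\{c^TDc:\ c_j=1\},\qquad \phi_j^2=\min_{b\in\operatorname{range}(D)}(e_j-b)^T\Sigma(e_j-b). \tag{2}$$

Thus $\delta_j=\operatorname{Var}(b_{ij}\mid b_{il},\,l\ne j)$. We call effect $j$ *essential* if $\delta_j>0$ and *redundant* otherwise.

Since $\delta_j>0$ exactly when $e_j\in\operatorname{range}(D)$, a positive margin implies redundancy. The converse holds if $\Sigma$ is nonsingular. Two cases show what the margin measures.

- If $D_{jj}=0$, then $\phi_j^2$ is at least the residual mean square from regressing covariate $j$ on the covariates that carry random effects.
- If $\Sigma=I$ and $b_{ij}=\sum_{l\ne j}c_lb_{il}$, then $\phi_j^2\ge1/(1+|c|^2)$.

A set $\hat S$ is *correct at $(d,\phi)$* if it contains every $j$ with $\delta_j\ge d$ and no $j$ with $\phi_j\ge\phi$. The difficulty of this task is governed by

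$$R=\frac{\tau}{md\phi^2}.$$

## 3. PRECONDITIONED POLYNOMIAL ESTIMATION

The inputs are $d$, $\phi$ and $r$. For a small absolute constant $c_0$, set

$$\eta=\frac{d\phi^2}{48},\qquad \ell=\lfloor c_0\log r\rfloor,\qquad \lambda=\frac{\ell^2\eta}{3},\qquad J=2\Big\lceil\frac{4\log q}{\log r}\Big\rceil+1 .$$

Let $G$ be the average of $z_{it}z_{it}^T$ over the first $\lfloor n/3\rfloor$ clusters. Choose $F$ of full row rank with $F^TF=G^+$, the Moore–Penrose inverse. Put $\xi_{it}=Fz_{it}$ and $a_j=FGe_j$.

Arrange the other clusters in disjoint pairs. For a pair $(i,i')$ and $h=\lfloor m/2\rfloor$, define

$$g=\frac1{h\sqrt2}\sum_{t=1}^h(\xi_{it}y_{it}-\xi_{i't}y_{i't}).$$

Define $g'$ in the same way from $t=h+1,\dots,2h$, and let $X=(gg'^T+g'g^T)/2$. Differencing removes the mean due to the fixed effects, and using disjoint rows removes the bias due to the errors. Given $G$, we have $EX=M:=F\Sigma D\Sigma F^T$.

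Our target is

$$\Psi_j=a_j^T(M+\eta I)^{-1}a_j, \tag{3}$$

a regularized version of the quadratic form of Capon (1969). It is small for essential effects and large for redundant ones. At our sample size, $M$ can be estimated only at the coarser resolution $\lambda$. We use that estimate as a preconditioner and cover the remaining distance with a polynomial.

With $\mathcal T_\ell$ the Chebyshev polynomial of degree $\ell$, define $p(x)=\sum_{t<\ell}p_tx^t$ by

$$1-xp(x)=\mathcal T_\ell\Big(\frac{\ell^2+1-2\ell^2x}{\ell^2-1}\Big)\Big/\mathcal T_\ell\Big(\frac{\ell^2+1}{\ell^2-1}\Big). \tag{4}$$

The algorithm has four steps.

1. Let $H$ be $\lambda I$ plus the average of $X$ over half of the pairs. Return the empty set if $H$ is not positive definite.
2. Divide the remaining pairs into $J$ groups, each consisting of $\ell$ blocks of equal size. Within a group, let $\bar X_1,\dots,\bar X_\ell$ be the block averages, and put $A_i=\frac12H^{-1/2}(\bar X_i+\eta I)H^{-1/2}$.
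3. Let $U_0=I$, and let $U_t$ be the average of $A_{i_1}\cdots A_{i_t}$ over all ordered tuples of distinct indices. Compute
$$\tfrac12\,a_j^TH^{-1/2}\Big(\sum_{t<\ell}p_tU_t\Big)H^{-1/2}a_j. \tag{5}$$
4. Let $\hat\Psi_j$ be the median of (5) over the groups. Return $\hat S=\{j:\hat\Psi_j\le3/d\}$.

To compute $U_t$, set $\Pi_\emptyset=I$ and $\Pi_B=\sum_{i\in B}A_i\Pi_{B\setminus\{i\}}$ for $B\subseteq\{1,\dots,\ell\}$. Then $U_t=\{(\ell-t)!/\ell!\}\sum_{|B|=t}\Pi_B$. This is the recursion of color coding (Alon, Yuster, and Zwick 1995). Since $2^\ell\le r$, the number of arithmetic operations is polynomial in $n$, $m$ and $q$.

## 4. THEORETICAL RESULTS

**Theorem 1.** There are constants $C$ and $r_0$, depending only on $K$, with the following property. Suppose that Assumptions 1–3 hold, $r\ge r_0$, $R\ge1$, and

$$n\ge C\,\frac{\log q}{\log r}\Big\{\frac{rR^2}{\log^4r}+rR\log^2(nm)\Big\}. \tag{6}$$

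Then, with probability at least $1-C/r$,

- **1a** $\Psi_j/2\le\hat\Psi_j\le3\Psi_j/2$ for all $j$;
- **1b** $\hat S$ is correct at $(d,\phi)$.

The first term in braces dominates once $R\ge\log^4r\,\log^2(nm)$. The next theorem shows that this term cannot be improved.

**Theorem 2.** There are absolute constants $c,C,r_0>0$ with the following property. Let $r\ge r_0$, $m\ge2$, $\phi^2\le1/2$, $d\le\tau/8$ and $R\ge r^C$. Consider the models satisfying Assumptions 1–3 with $\beta=0$, normal errors, and normal covariates with known $\Sigma$.

- **2a** Let $q=r$ and $\Sigma=I$, and fix $j$. If $n\le c\,rR^2/\log^4r$, every test between $\phi_j\ge\phi$ and $\delta_j\ge d$ errs with probability greater than $1/3$ under some model.
- **2b** There are a matrix $\Sigma$ of rank $r$ and order $q\le r^4$, and an index $j$, for which the conclusion of 2a holds with a narrower first hypothesis: $D_{jj}=0$, and covariate $j$ has residual mean square at least $\phi^2$ given the covariates that carry random effects.
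- **2c** Let $q=r$ and $\Sigma=I$. If $n\le c\,rR^2$, no estimator satisfies $\|\hat D-D\|<d\phi^2/2$ with probability at least $2/3$ under every model.

Part 2c adapts the familiar lower bound for spiked matrices (see Onatski, Moreira, and Hallin 2013). We include it to show that selection is cheaper than estimation by a factor of order $\log^4r$.

Let $n^*$ be the least $n$ for which some selector is correct at $(d,\phi)$, with probability at least $2/3$, under every model satisfying Assumptions 1–3.

**Corollary 1.** Fix $A\ge1$. There are positive constants $c,C,r_0$, depending only on $K$ and $A$, such that if $r_0\le r\le q\le r^A$, $\phi^2\le1/2$, $d\le\tau/8$ and $R\ge(r+\log m)^C$, then

$$c\,\frac{rR^2}{\log^4r}\ \le\ n^*\ \le\ C\,\frac{rR^2}{\log^4r}.$$

The upper bound is Theorem 1, whose second term is negligible in this range. The lower bound is 2a, after appending $q-r$ copies of a covariate and giving the copies no random effect.

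## 5. EXAMPLES

**Example 1 (exact selection).** Let $S=\{j:D_{jj}>0\}$. Suppose that $D_{SS}\succeq dI$, and that every covariate outside $S$ has residual mean square at least $\phi^2$ given those in $S$. Then $S$ is the only correct set. Under the conditions of Theorem 1, $\hat S=S$ with probability at least $1-C/r$. No irrepresentability condition is involved.

**Example 2 (the cost of not being an oracle).** Consider the test in 2b, and suppose that we are told which other covariates carry random effects. Regress covariate $j$ on them. If the residual mean square is below $\phi^2$, the first hypothesis is false.

Otherwise let $v^Tz$ be the standardized residual. Then $\mu=v^T\Sigma D\Sigma v$ is zero under the first hypothesis and at least $d\phi^2$ under the second. Compute $g$ and $g'$ with $v^Tz$ in place of $\xi$. By (A.1) below, the average of $gg'$ has mean $\mu$ and standard deviation at most $C(\mu+\tau/m)/\sqrt n$. Hence $CR^2$ clusters suffice.

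Without the information about the other effects, 2b requires a factor of order $r/\log^4r$ more clusters. An oracle property for a fixed model and $n\to\infty$ does not reveal this cost.

**Example 3 (variances and conditional variances).** If $\Sigma=I$, the same statistic with $v=e_j$ distinguishes $D_{jj}=0$ from $D_{jj}\ge d$ using $C\{1+\tau/(md)\}^2$ clusters, whatever the value of $q$. Now let the null hypothesis be that effect $j$ is a combination of the others, with coefficient vector of norm at most one. The models used to prove 2a with $\phi^2=1/2$ are of this kind. For weak effects, the requirement therefore grows by a factor of order $q/\log^4q$.

## 6. REMARKS

The lower bounds concern the decision about one effect when nothing is assumed about the strength of the others. They do not cover the smaller class in which every effect satisfies $\delta_j\ge d$ or $\phi_j\ge\phi$, where fewer clusters may suffice. They also require $R$ to exceed a power of $r$, while Theorem 1 holds for all $R\ge1$. We have not determined the minimax order for smaller $R$.

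Assumption 1 allows a random intercept but excludes other covariates that are constant within clusters. Some restriction of this kind is needed. If $z_{it}=z_i$ has independent $\pm1$ entries, a diagonal $D$ enters the distribution of the data only through its trace.

The constants in Theorem 1 are large, and we make no claim about performance at small $r$. For practice, the more relevant conclusion is the lower bound: free covariances can multiply the required number of clusters by nearly the number of effects.

## APPENDIX: PROOFS

Throughout, $C$ may change from line to line. It depends only on $K$ in A.1 and is absolute afterward. We write $\|\cdot\|_s$ for the $L^s$ norm and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

### A.1 Proof of Theorem 1

Apply the sub-Gaussian sample covariance bound (Vershynin 2012, Theorem 5.39) on the range of $\Sigma$. With probability at least $1-2e^{-r}$,

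$$(1-\gamma)\Sigma\preceq G\preceq(1+\gamma)\Sigma,\qquad \gamma=C\{r/(nm)\}^{1/2}.$$

By (6), $\gamma\le1/2$ and $2\gamma^2\tau\le\eta$. We condition on such a $G$. Then $\xi_{it}$ has dimension at most $r$, and $F\Sigma F^T\preceq2I$.

**Lemma 1.** If $\delta_j\ge d$, then $\Psi_j\le2/d$. If $\phi_j\ge\phi$, then $\Psi_j\ge8/d$.

*Proof.* We use $\Psi_j=\max_w(a_j^Tw)^2/w^T(M+\eta I)w$. Put $M_0=FGDGF^T$. For $v=F^Tw$,

$$|D^{1/2}(G-\Sigma)v|^2\le\gamma^2\tau\,v^T\Sigma v\le\eta|w|^2 .$$

Hence $M_0\preceq2(M+\eta I)$ and $M\preceq2(M_0+\eta I)$.

If $\delta_j\ge d$, then $w^TM_0w\ge d\,(Gv)_j^2=d\,(a_j^Tw)^2$, which gives the first claim.

Since $|FGx|^2=x^TGx\ge x^T\Sigma x/2$, the squared distance from $a_j$ to $\operatorname{range}(M_0)$ is at least $\phi_j^2/2$. If $\phi_j\ge\phi$, there is thus a unit vector $w$ with $M_0w=0$ and $(a_j^Tw)^2\ge\phi^2/2$. For this vector $w^T(M+\eta I)w\le3\eta$, so $\Psi_j\ge\phi^2/(6\eta)=8/d$. ∎

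For one pair of clusters, write $g=u+\alpha$ and $g'=u+\alpha'$, where $u=F\Sigma(b_i-b_{i'})/\sqrt2\sim N(0,M)$. Given the random effects, $\alpha$ and $\alpha'$ are independent and centered. The responses then have $\psi_2$ norm at most $KV$, where

$$V=\sqrt\tau+|\Sigma^{1/2}b_i|+|\Sigma^{1/2}b_{i'}|,\qquad \|V\|_s\le C\sqrt{s\tau}.$$

By the Marcinkiewicz–Zygmund inequality, the conditional $L^8$ norm of $w^T\alpha$ is at most $CV|w|/\sqrt m$. Therefore

$$\|w^Tg\|_8^2\le C(w^TMw+\tau|w|^2/m). \tag{A.1}$$

Put $\omega=1+\tau/(m\lambda)=1+144R/\ell^2$. Condition (6) makes both $n/(Jr\omega^2)$ and $n/\{r\omega\log^2(nm)\}$ larger than any prescribed constant.

**Lemma 2.** With probability at least $1-C/r$, we have $\frac12(M+\lambda I)\preceq H\preceq\frac32(M+\lambda I)$.

*Proof.* The responses satisfy $\|y\|_s\le Cs\sqrt\tau$. Choose $y_0=C\sqrt\tau\log(nm)$ so that

$$P(|y|>y_0)\le(nm)^{-4},\qquad E\,y^21\{|y|>y_0\}\le\tau(nm)^{-4}.$$

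For a pair, let $\mathcal E$ be the event that all its responses are at most $y_0$ in absolute value, and that $E[y^21\{|y|>y_0\}\mid b]\le\tau/m$ in both clusters. Then $P(\mathcal E^c)\le4m(nm)^{-4}$. So $\mathcal E$ holds for all pairs with probability at least $1-4(nm)^{-3}$.

Fix $w$ with $w^T(M+\lambda I)w=1$, and let $Z=(w^Tg)(w^Tg')$. By (A.1), $\|Z\|_4\le C\omega$, and thus $|EZ1_{\mathcal E^c}|\le C\omega/n$.

On $\mathcal E$, the variable $w^T\alpha$ equals the corresponding conditionally centered sum of the truncated terms $w^T\xi\,y1\{|y|\le y_0\}$, plus a remainder. The remainder is at most $C|w|\sqrt{\tau/m}$ by Cauchy–Schwarz. The truncated terms are conditionally independent, with $\psi_2$ norm at most $Cy_0|w|$. Consequently $\|Z1_{\mathcal E}\|_s\le Cs\,\omega\log^2(nm)$. For integers $s\ge2$,

$$E|Z1_{\mathcal E}|^s\le\|Z\|_4^2\,(E|Z1_{\mathcal E}|^{2s-4})^{1/2}\le C\,s!\,\omega^2\{C\omega\log^2(nm)\}^{s-2}.$$

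By Bernstein's inequality, with probability at least $1-2e^{-4r}$ the average of $Z1_{\mathcal E}$ differs from $w^TMw$ by at most

$$C\omega\{\sqrt{r/n}+r\log^2(nm)/n\}\le1/4 .$$

The ellipsoid $w^T(M+\lambda I)w=1$ has a $1/4$-net, in its own norm, of at most $9^r$ points. The supremum of the absolute value of a quadratic form is at most twice its maximum on the net. A union bound completes the proof. ∎

**Lemma 3.** Let $A_1,\dots,A_\ell$ be independent random matrices of order at most $r$, where $\ell\le r$. Suppose that they have a common mean $A$ with $\|A\|\le1$, and that $\operatorname{Var}\langle W,A_i\rangle\le(\ell/r)\|W\|_F^2$ for all $W$. There is an absolute constant $C_1\ge1$ such that, for $t\le\ell$ and every vector $c$,

$$EU_t=A^t,\qquad \|c^T(U_t-A^t)c\|_2\le C_1^\ell|c|^2/\sqrt r .$$

*Proof.* Write $A_i=A+E_i$ and expand the products. Consider a set of $s\ge1$ positions among the $t$ factors. Let $f(W_1,\dots,W_s)=c^T(\cdots)c$ be the multilinear form with the $W$'s in those positions and $A$ elsewhere. Let $\bar f$ be its symmetrization, and $\|\bar f\|$ the Euclidean norm of the coefficient tensor of $\bar f$.

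This set of positions contributes

$$\binom{\ell}{s}^{-1}\sum_{i_1<\dots<i_s}\bar f(E_{i_1},\dots,E_{i_s}).$$

The summands are centered and uncorrelated. The covariance of $E_{i_1}\otimes\dots\otimes E_{i_s}$ is at most $(\ell/r)^s$ times the identity. The second moment of the contribution is therefore at most

$$\binom{\ell}{s}^{-1}(\ell/r)^s\|\bar f\|^2\le(e/r)^s\,s!\,\|\bar f\|^2 .$$

Let $\Gamma$ have independent standard normal entries. The degree-$s$ Hermite component of $f(\Gamma,\dots,\Gamma)$ has variance $s!\|\bar f\|^2$. The Gaussian Poincaré inequality gives

$$s!\|\bar f\|^2\le\operatorname{Var}f(\Gamma,\dots,\Gamma)\le s^2|c|^4E\|\Gamma\|^{2s-2}\le s^2|c|^4(Cr)^{s-1}.$$

Each contribution thus has $L^2$ norm at most $C^s|c|^2/\sqrt r$, and there are fewer than $2^\ell$ contributions. ∎

*Completion of the proof.* Condition also on an $H$ satisfying Lemma 2. Since $\eta\le\lambda$, the matrix

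$$A=EA_i=\tfrac12H^{-1/2}(M+\eta I)H^{-1/2}$$

has its spectrum in $[\eta/(3\lambda),1]=[\ell^{-2},1]$.

To check the variance condition of Lemma 3, let a tilde denote multiplication by $H^{-1/2}$, and take $W$ symmetric without loss of generality. The vector $\tilde u$ is normal with covariance at most $2I$. The conditional covariances of $\tilde\alpha$ and $\tilde\alpha'$ are at most $CV^2(m\lambda)^{-1}I$. Hence

$$\operatorname{Var}(\tilde u^TW\tilde u)\le8\|W\|_F^2,\qquad E(\tilde u^TW\tilde\alpha)^2\le C\omega\|W\|_F^2,\qquad E(\tilde\alpha^TW\tilde\alpha')^2\le C\omega^2\|W\|_F^2 .$$

A block contains at least $n/(16J\ell)$ pairs, so

$$\operatorname{Var}\langle W,A_i\rangle\le CJ\ell\omega^2\|W\|_F^2/n\le(\ell/r)\|W\|_F^2 .$$

The denominator in (4) is at least $\frac12\{(\ell+1)/(\ell-1)\}^\ell\ge e^2/2>3$. Thus $|xp(x)-1|\le1/3$ on $[\ell^{-2},1]$. The Chebyshev recurrence gives $\sum_t|p_t|\le11^\ell$. Choose $c_0$ so that $(11C_1)^\ell\le r^{1/8}$.

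With $c=H^{-1/2}a_j$, we have $\Psi_j=\frac12c^TA^{-1}c\ge|c|^2/2$. The statistic (5) therefore has bias at most $\Psi_j/3$ and standard deviation at most $r^{-3/8}\Psi_j$. It lies outside $[\Psi_j/2,3\Psi_j/2]$ with probability at most $36r^{-3/4}$.

For the median this probability is at most $2^J(36r^{-3/4})^{J/2}\le r^{-J/4}\le q^{-2}$, once $r\ge r_0$. A union bound proves 1a, and Lemma 1 then gives 1b. ∎

### A.2 A Link That Cannot Be Detected

Let $W_k$ be a matrix from the Gaussian orthogonal ensemble (GOE). It is symmetric of order $k$, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. For fixed symmetric $N$ and $N'$,

$$\mathrm{KL}(N+W_k\,\|\,N'+W_k)=\|N-N'\|_F^2/4. \tag{A.2}$$

We use five known facts.

**(F1)** Let $T_k$ be symmetric tridiagonal with independent entries, $N(0,2)$ on the diagonal and $\chi_{k-1},\dots,\chi_1$ beside it. Its eigenvalues have the same law as those of $W_k$ (Dumitriu and Edelman 2002).

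**(F2)** $P(\|W_k\|>2\sqrt k+x)\le2e^{-x^2/4}$ for $x>0$ (Davidson and Szarek 2001).

**(F3)** Superimpose the eigenvalues of independent $W_k$ and $W_{k+1}$. The even-numbered points have the law of the eigenvalues of the Gaussian unitary ensemble (GUE) of order $k$ with entries of variance one (Forrester and Rains 2001).

**(F4)** The number of these GUE eigenvalues in an interval is distributed as a sum of independent Bernoulli variables (Hough et al. 2006). Its mean is within an absolute constant of the integral of $f_k(x)=(4k-x^2)_+^{1/2}/(2\pi)$ over the interval (Götze and Tikhomirov 2005).

**(F5)** If $g\sim N(0,I)$ is independent of a random vector $x$, then
$$\mathrm{KL}\{\rho x+g\,\|\,N(0,(1+\rho^2)I)\}\le\frac{\rho^2}{1+\rho^2}\,\mathrm{KL}\{x\,\|\,N(0,I)\}.$$
This is the entropy decay form of the logarithmic Sobolev inequality (Gross 1975).

**Lemma 4.** The ordered eigenvalues $\mu_1\le\dots\le\mu_k$ of $W_k$ satisfy $E\sum_i(\mu_{i+1}-\mu_i)^2\le C$.

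*Proof.* Let $\pi(x,y)$ be the probability that $(x,y)\subseteq[-2\sqrt k,2\sqrt k]$ contains no eigenvalue of $W_k$. By interlacing, $W_{k+1}$ has at most one eigenvalue there with probability at least $\pi(x,y)$. By (F3), the GUE has at most one eigenvalue there with probability at least $\pi(x,y)^2$. Now (F4), a Chernoff bound and the concavity of $f_k$ on its support give

$$\pi(x,y)\le C\exp\Big(-\frac14\int_x^yf_k\Big)\le C\exp\{-(y-x)f_k(x)/8\}.$$

Intersect each gap with $[-2\sqrt k,2\sqrt k]$. The expected sum of the squared lengths is at most

$$2\iint_{x<y}\pi(x,y)\,dy\,dx\le C\int_{-2\sqrt k}^{2\sqrt k}(4k-x^2)^{-1/2}dx\le C .$$

The parts of the gaps outside this interval contribute at most $CE(\|W_k\|-2\sqrt k)_+^2$, which is bounded by (F2). ∎

For $1\le L<k$, let $T_k^L$ be $T_k$ with the entries $(L,L+1)$ and $(L+1,L)$ set to zero. Let $O=\operatorname{diag}(1,O')$, with $O'$ uniform on the orthogonal group of order $k-1$. With all ingredients independent, define

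$$\mathcal K(k,L)=\mathrm{KL}\big(\rho\,OT_k^LO^T+W_k\ \big\|\ \sqrt{1+\rho^2}\,W_k\big).$$

**Lemma 5.** If $0<\rho\le1/2$, then $\mathcal K(k,L)\le C\rho^2+k\rho^{2L}$.

*Proof.* Let $Q$ be the law of $\sqrt{1+\rho^2}\,W_{k-1}$. Split the matrix into its $(1,1)$ entry, the rest $y$ of its first column, and the trailing block $Y$. The $(1,1)$ entry is independent of $(y,Y)$ and has the reference law, so it contributes nothing.

If $L=1$, then $Y\sim Q$ by (F1), and $y\sim N(0,I)$ is independent of $Y$. Thus $\mathcal K(k,1)\le k\rho^2$.

If $L\ge2$, then

$$y=\rho x+g,\qquad x=\chi_{k-1}O'e_1,\qquad Y=\rho\,O'T_{k-1}^{L-1}O'^T+W_{k-1},$$

with $g$ standard normal and independent of $(x,Y)$. The vector $x$ is exactly standard normal. Given $x$, rotate $x/|x|$ to $e_1$. This leaves $Q$ unchanged and turns $Y$ into the matrix that defines $\mathcal K(k-1,L-1)$. Applying the chain rule to $(x,Y)$ in both orders gives

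$$\mathcal K(k-1,L-1)=\mathrm{KL}(Y\|Q)+E\,\mathrm{KL}\{(x\mid Y)\,\|\,N(0,I)\}.$$

Apply the chain rule to $(y,Y)$, and then (F5) conditionally on $Y$. We obtain

$$\mathcal K(k,L)\le\mathrm{KL}(Y\|Q)+\rho^2\,\mathcal K(k-1,L-1). \tag{A.3}$$

To bound the first term, let $\mu_i$ and $\mu_i'$ be the ordered eigenvalues of $T_{k-1}$ and $T_{k-1}^{L-1}$. The difference of these matrices has one positive and one negative eigenvalue, so $\mu_{i-1}\le\mu_i'\le\mu_{i+1}$ whenever the indices exist. Also, $T_{k-1}^{L-1}$ is a direct sum of principal submatrices of $T_{k-1}$, so every $\mu_i'$ lies in $[\mu_1,\mu_{k-1}]$. By (F1) and Lemma 4,

$$E\sum_i(\mu_i'-\mu_i)^2\le2E\sum_i(\mu_{i+1}-\mu_i)^2\le C .$$

The matrix $Y$ has the law of $\rho\,O'\operatorname{diag}(\mu')O'^T+W_{k-1}$, and $Q$ is the law of the same expression with $\mu$ in place of $\mu'$. Joint convexity of KL and (A.2) give $\mathrm{KL}(Y\|Q)\le C\rho^2$. Iterating (A.3) proves the lemma. ∎

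We now turn the missing link into a change of conditional variance. Worst-case quadratics for gradient methods use the same sensitivity of a tridiagonal system to its far end (Nesterov 2004).

**Lemma 6.** There is an absolute $\rho>0$ with the following property for all large $k$. Put $L_0=\lceil\log k\rceil$ and $\kappa=\rho\sqrt k/(4L_0)$. There are distributions $\pi_0$ and $\pi_1$ on matrices of order $k$ with $N\succeq0$ and $\|N\|_F\le k$, such that

- under $\pi_1$, $N\succeq\kappa e_1e_1^T$;
- under $\pi_0$, $Nt=0$ for some $t\in k^{-2}\mathbb Z^k$ with $t_1=1$ and $|t|^2\le2L_0$;
- the two laws of $N+W_k$ are within total variation distance $1/5$.

*Proof.* Take $\rho\le1/e$ and put $\theta=\rho\sqrt k$. For $L\in\{L_0,2L_0\}$, define

$$N_L=O\Big[\rho T_k^L+\rho(2\sqrt k+6)I-\theta\Big(1+\frac1{2L_0}\Big)e_1e_1^T\Big]O^T .$$

The deterministic terms commute with $O$ and do not depend on $L$. By Lemma 5 and Pinsker's inequality, the two laws of $N_L+W_k$ are within $C\rho+o(1)$ in total variation.

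The bracket is block diagonal. By (F1) and (F2), its trailing block is positive semidefinite and has norm at most $C\theta$, except with probability $2e^{-9}$. Its leading block is

$$\theta\Big\{B_L-\Big(1+\frac1{2L_0}\Big)e_1e_1^T\Big\}+\rho Z .$$

Here $B_L$ is tridiagonal with 2 on the diagonal and 1 beside it. The matrix $Z$ is tridiagonal and its entries have bounded second moments, so $\|Z\|\le L_0$ with probability $1-o(1)$.

The smallest eigenvalue of $B_L$ is $4\sin^2\{\pi/(2L+2)\}\ge L^{-2}$. The vector $x$ with $x_i=(-1)^{i-1}(L+1-i)$ satisfies $B_Lx=(L+1)e_1$. Hence $(B_L^{-1})_{11}=L/(L+1)$, and $B_L\succeq(1+1/L)e_1e_1^T$.

*The case $L=L_0$.* We have $\theta B_L+\rho Z\succeq\theta(1-L_0^3/\sqrt k)B_L$. It follows that $N_L\succeq\kappa e_1e_1^T$ for large $k$. Let $\pi_1$ be the law of $N_L$ conditional on the events above.

*The case $L=2L_0$.* The matrix in braces is positive semidefinite, with unit null vector $\bar x=x/|x|$ and $\bar x_1^2\ge1/L_0$. By interlacing, its second eigenvalue is at least $L^{-2}$. By perturbation of a simple eigenvalue, the leading block has smallest eigenvalue

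$$\mu=\rho\,\bar x^TZ\bar x+O(\rho L_0^4/\sqrt k),$$

with unit eigenvector $\bar x+O(L_0^3/\sqrt k)$, and its other eigenvalues are positive. Since $Z$ is tridiagonal, $E|\bar x^TZ\bar x|\le C$. Thus $|\mu|\le C\rho$, except with probability $0.01+o(1)$.

Let $w$ be the corresponding unit eigenvector of $N_L$. Then $N'=N_L-\mu ww^T$ is positive semidefinite and $N'w=0$. Round the entries of $w/w_1$ toward zero to multiples of $k^{-2}$, obtaining $t$. Since $O$ fixes $e_1$, we have $t_1=1$, $|t|^2\le2L_0$ and $|t-w/w_1|\le k^{-3/2}$.

With $P=I-tt^T/|t|^2$, put $N=PN'P$. Then $N\succeq0$, $Nt=0$, and

$$\|N-N_L\|_F\le|\mu|+2|N't|/|t|\le C\rho .$$

Let $\pi_0$ be the law of $N$ conditional on the events above.

By (A.2), the last modification costs at most $C\rho$ in total variation. The total distance is at most $C\rho+0.01+4e^{-9}+o(1)$. In both cases $\|N\|_F\le C\rho k$. A small enough $\rho$ gives all the claims. ∎

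### A.3 From Matrices to Clusters

Let $\Xi$ be an $m\times k$ matrix of independent standard normal variables. For symmetric $N$, put

$$\Delta_N=\frac{\Xi N\Xi^T-(\operatorname{tr}N)I_m}{\sqrt{m(m+1)}} .$$

Let $P_N$ be the law of $n$ independent copies of $(\Xi,y)$, where $y\mid\Xi\sim N(0,I+\Delta_N/\sqrt n)$.

**Lemma 7.** Let $k\ge2$ and $n\ge4k^3$. Let $\pi_0,\pi_1$ be distributions on $\mathcal N=\{N\succeq0:\|N\|_F\le k\}$. The total variation distance between the two mixtures of $P_N$ exceeds that between the two laws of $N+W_k$ by at most $k^Cn^{-1/6}$, uniformly in $m$.

*Proof.* On $\mathcal N$ we have $I+\Delta_N/\sqrt n\succeq I/2$. Expand in the eigenvalues of $\Delta_N$. The log-likelihood ratio of one cluster against $N=0$ is $n^{-1/2}s_N-n^{-1}t_N+n^{-3/2}\varrho_N$, where

$$s_N=\tfrac12(y^T\Delta_Ny-\operatorname{tr}\Delta_N),\qquad t_N=\tfrac12|\Delta_Ny|^2-\tfrac14\|\Delta_N\|_F^2,$$

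$$|\varrho_N|\le\|\Delta_N\|_F^3+\|\Delta_N\|_F|\Delta_Ny|^2 .$$

Let $B$ be symmetric with $\|B\|_F\le1$. Then $\|\Delta_B\|_F\le\|\Xi\|_F^2/m+\sqrt k$. Under any $P_{N'}$ with $N'\in\mathcal N$, conditional normality shows that every fixed moment of $\|\Delta_B\|_F$, $|\Delta_By|$ and $s_B$ is at most $k^C$, uniformly in $m$.

A direct calculation gives $E\langle\Delta_B,\Delta_{B'}\rangle=\langle B,B'\rangle$. Hence, under $P_{N'}$,

$$Es_B=\frac{\langle B,N'\rangle}{2\sqrt n},\qquad \operatorname{Var}s_B=\frac{\|B\|_F^2}2+O\Big(\frac{k^C}{\sqrt n}\Big),\qquad Et_B=\frac{\|B\|_F^2}4+O\Big(\frac{k^C}{\sqrt n}\Big).$$

Define a symmetric matrix $Y$ by $\langle Y,B\rangle/2=n^{-1/2}\sum s_B$, summing over clusters. Expand $N$ in an orthonormal basis of the symmetric matrices. The full log-likelihood ratio is then

$$\tfrac12\langle Y,N\rangle-\tfrac14\|N\|_F^2+\mathrm{rem}_N,\qquad E\sup_{N\in\mathcal N}|\mathrm{rem}_N|\le k^C/\sqrt n,$$

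under every $P_{N'}$. Without the remainder, this is the log-likelihood ratio of $N+W_k$ against $W_k$, evaluated at $Y$.

Let $\Lambda$ be the density of $N+W_k$ under $\pi_0$ divided by its density under $\pi_1$, and put $f=(1-\Lambda)_+$. The function $\log\Lambda$ is $k$-Lipschitz, and $x\mapsto(1-e^x)_+$ is 1-Lipschitz. So $f$ is $k$-Lipschitz, and the distance between the cluster mixtures is at most $E_{\pi_1}f(Y)+k^C/\sqrt n$. The distance between the matrix mixtures equals $E_{\pi_1}f(N+W_k)$.

Under $P_{N'}$, the matrix $Y-N'$ is a sum of $n$ independent centered terms. Their covariances differ from that of $W_k/\sqrt n$ by $O(k^Cn^{-3/2})$, and their third absolute moments are $O(k^Cn^{-3/2})$.

Convolve $f$ with a Gaussian kernel of scale $\sigma\le1$. This changes $f$ by at most $k^C\sigma$, and makes its second and third derivatives at most $k^C/\sigma^2$. Replacing the terms one at a time by copies of $W_k/\sqrt n$ gives

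$$|Ef(Y)-Ef(N'+W_k)|\le k^C(\sigma+\sigma^{-2}n^{-1/2}).$$

Take $\sigma=n^{-1/6}$. ∎

### A.4 Proof of Theorem 2

*Part 2a.* Take $k=r-1$, and $L_0,\kappa,\pi_0,\pi_1$ from Lemma 6. Index the covariates by $0,\dots,k$, with $j=0$ and $z\sim N(0,I_r)$. Set

$$\psi^2=4L_0\phi^2,\qquad n_0=\Big\lfloor\frac{\kappa^2R^2}{512L_0^2}\Big\rfloor,\qquad \nu=\frac{\tau}{2\sqrt{n_0m(m+1)}} .$$

Then $n_0\ge c\,rR^2/\log^4r$ and $\nu\kappa\ge8L_0d\phi^2=2d\psi^2$. It is enough to treat $n=n_0$, since clusters can be discarded.

Given $N$, draw independent $u_0\sim N(0,2d)$ and $(u_1,\dots,u_k)\sim N(0,\nu N)$ in each cluster. Let

$$y=(z_0+\psi z_1)u_0+\sum_{l=1}^kz_lu_l+\varepsilon,\qquad \operatorname{Var}\varepsilon=\tau/2-\nu\operatorname{tr}N . \tag{A.4}$$

Because $R\ge r^C$, the error variance is positive and $2d\psi^2=8L_0\tau/(mR)\le\tau/4$. Thus $Ey^2=2d(1+\psi^2)+\tau/2\le\tau$. This is model (1) with $b=(u_0,\ u_1+\psi u_0,\ u_2,\dots,u_k)^T$.

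Under $\pi_1$, every vector $v$ with $v_0=1$ satisfies

$$v^TDv\ge2d(1+\psi v_1)^2+2d\psi^2v_1^2\ge d,$$

so $\delta_0\ge d$.

Under $\pi_0$, the vector $(-\psi,t)$ is orthogonal to $\operatorname{range}(D)$. Therefore

$$\phi_0^2\ge\frac{\psi^2}{\psi^2+2L_0}=\frac{2\phi^2}{2\phi^2+1}\ge\phi^2 .$$

The covariate $z_0$ and the first term of (A.4) can be simulated without knowing $N$, so omitting them cannot decrease the distance between the two mixtures. After division of the response by $\sqrt{\tau/2}$, what remains has law $P_N$. By Lemmas 6 and 7, the distance is at most $1/5+k^Cn_0^{-1/6}$. This is at most $1/4$ if the exponent in $R\ge r^C$ is large enough. The two average error probabilities of any test then sum to at least $3/4$, which proves 2a.

*Part 2b.* Append standardized versions of the covariates

$$z_0+\psi z_1\qquad\text{and}\qquad z_l-sz_1\quad(2\le l\le k,\ \ s\in k^{-2}\mathbb Z,\ \ 0<|s|\le\sqrt{2L_0}).$$

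The rank is still $r$, and there are at most $r^4$ covariates. The new ones are known functions of the old ones, so they add no information.

Under $\pi_1$, give the new covariates zero effects. Then $\delta_0\ge d$ as before.

Under $\pi_0$, we have $u_1=-\sum_{l\ge2}t_lu_l$, so the random part of (A.4) equals

$$(z_0+\psi z_1)u_0+\sum_{l\ge2}(z_l-t_lz_1)u_l .$$

This representation uses listed covariates and has $D_{00}=0$. Every covariate in it is uncorrelated with $-\psi z_0+\sum_{l\ge1}t_lz_l$. Hence $z_0$ has residual mean square at least $\psi^2/(\psi^2+|t|^2)\ge\phi^2$ given them. The bound from 2a applies unchanged.

*Part 2c.* Take $k=r$ and $\kappa'=\sqrt k/4$. Compare $N=\kappa'I$ with $N=\kappa'(I-xx^T)$, where $x$ is uniform on $\{\pm k^{-1/2}\}^k$. Let $x'$ be an independent copy of $x$. The likelihood ratio between the laws of $N+W_k$ has second moment

$$E\exp\{\kappa'^2(x^Tx')^2/2\}\le(1-\kappa'^2/k)^{-1/2}=(16/15)^{1/2}.$$

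Their total variation distance is therefore below $1/5$.

Set $n_0=\lfloor\kappa'^2R^2/8\rfloor$ and define $\nu$ as above. Take $D=\nu N$ and $\operatorname{Var}\varepsilon=\tau/2-\nu\operatorname{tr}N$. By Lemma 7, the two laws of the data are within $1/4$. Each matrix in the second family is at spectral distance $\nu\kappa'\ge d\phi^2$ from $\nu\kappa'I$. An estimator with the stated accuracy would give a test whose errors sum to at most $2/3$, a contradiction. ∎
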